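\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}

\title{\LARGE\bf Two-Sided Stability Criteria for Discrete-Time Systems with Rate-Bounded Time-Varying Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how much a bound $\mu$ on the delay variation is worth for the stability of $x(k+1)=Bx(k)+B_dx(k-d(k))$. The matrix $B\in\mathbb{R}^{n\times n}$ is assumed Schur, and stability is required on all delay intervals of a given width. For every rate bound and width, an index built from products of frequency responses determines the critical gain of $B_d$ within a factor $O(n)$. For rank-one $B_d$, $\mu\ge2$ and unrestricted width, second-order differences of the step response determine it within an absolute constant. Consequently, for unrestricted width, tightening the rate bound from $\nu$ to $\mu\ge2$ can raise the critical gain of a rank-one system by a factor of order $\min\{n,\log\nu/\log\mu\}$, and by no more. For higher rank the factor can be a power of $\nu/\mu$.
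\end{abstract}

\begin{keywords}
Discrete-time systems, Delay-variation rate, Necessary conditions, Summation inequality, Time-varying delay
\end{keywords}

\section{Introduction}

A time-varying delay in a digital loop is usually described by an interval $[d_l,d_u]$ and a rate bound $|d(k+1)-d(k)|\le\mu$. Considerable effort has gone into Lyapunov--Krasovskii functionals that exploit $\mu$ \cite{zhang,wang}. Echakroune, Tissir and Belamfedel Alaoui \cite{src} recently reported that a criterion which ignores $\mu$, but uses second-order differences of the state, outperforms those criteria on two benchmarks. This raises a question that no comparison of sufficient conditions can settle: how does stability itself depend on $\mu$?

The extreme cases are classical. Constant delays of unknown length are governed by the spectral radius of the frequency response \cite{chen,gu}, and delays of arbitrary rate are covered by the $\ell^1$ small-gain test. In continuous time, a rate $\mu<1$ gives the gain bound $(1-\mu)^{-1/2}$ \cite{gu,kr}. For larger rates, Shustin and Fridman \cite{sf} obtain a bound proportional to the width of the interval. Kao \cite{kao} derives discrete-time integral quadratic constraints from bounds on the delay and its variation, and the recent criterion of \cite{tal} uses the interval alone. These results on varying delays are sufficient conditions. To our knowledge, no explicit rate-dependent criterion has been matched by a necessary condition uniformly in $\mu$.

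We assume that $B$ is Schur and measure robustness by the critical gain, that is, the factor by which $B_d$ can be scaled before stability fails on some interval of width $D$. The contributions are as follows.
\begin{enumerate}
\item[(i)] A summation inequality (Lemma~\ref{lem:main}) is proved that allows a different norm at every time scale. It yields the critical gain within a factor $O(n)$ for all $B_d$, $\mu\ge1$ and $D\ge1$ (Theorem~\ref{th:gen}).
\item[(ii)] For rank-one $B_d$, $\mu\ge2$ and unrestricted $D$, the critical gain is found within an absolute constant (Theorem~\ref{th:one}).
\item[(iii)] For unrestricted $D$ and rates at least two, the largest possible benefit of a tighter rate bound is determined up to constants in rank one. It is shown to be polynomial, instead of logarithmic, in higher rank (Theorem~\ref{th:law}).
\end{enumerate}
The constants are large and not optimized. The results describe how the true stability boundary scales. They do not compute a finite delay bound for a prescribed $d_l$.

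\textbf{Notation.} The spectral radius is $\rho(\cdot)$ and the Euclidean norm is $\|\cdot\|$. For sequences on $\mathbb Z$, $(Sy)(k)=y(k-1)$, $\Delta_l=I-S^l$ and $A_\tau=\frac1\tau\sum_{l=0}^{\tau-1}S^l$. Convolution is $*$, and $\hat y(\omega)=\sum_ky(k)e^{-\ii\omega k}$. Sequences given on $j\ge0$ are extended by zero. Such a sequence \emph{has order $m$} if its entries satisfy, on $j\ge0$, a common real monic linear recurrence of order $m$ with all roots in the open unit disc. The space $\mathcal Z$ consists of the sequences that vanish in the far past and tend to zero at $+\infty$.

\section{Preliminaries and problem formulation}

Let $B,B_d\in\mathbb R^{n\times n}$ with $\rho(B)<1$, and consider
\begin{equation}\label{sys}
x(k+1)=Bx(k)+B_dx(k-d(k)),\qquad k\ge0,
\end{equation}
with arbitrary initial data on $\{-d_u,\dots,0\}$ and an integer delay satisfying
\begin{equation}\label{del}
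1\le d_l\le d(k)\le d_u=d_l+D,\qquad |d(k+1)-d(k)|\le\mu .
\end{equation}
Here $\mu$ and $D$ are positive integers. The \emph{read position} $p(k)=k-d(k)$ thus moves by steps in $[1-\mu,1+\mu]$. Put
\[
g(j)=B^jB_d\quad(j\ge0),\qquad G(\omega)=\hat g(\omega)=(I-e^{-\ii\omega}B)^{-1}B_d .
\]
The pair $(B,B_d)$ is \emph{$(\mu,D)$-stable} if all solutions tend to zero for every $d_l$ and every delay satisfying \eqref{del}. The objective is to determine the \emph{critical gains}
\[
\gamma_{\mu,D}=\inf\{\gamma>0:(B,\gamma B_d)\text{ is not $(\mu,D)$-stable}\},\qquad \gamma_\mu=\inf_D\gamma_{\mu,D}.
\]
For gains below $\gamma_\mu$, the maximal admissible upper bound on the delay is infinite.

Two known results and one elementary fact are needed.

\begin{lemma}[\cite{bw}]\label{lem:bw}
Let $\Sigma$ be a bounded set of complex square matrices, all of whose finite products have spectral radius at most one. Then the supremum of the norms of products of length $m$ grows subexponentially in $m$.
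\end{lemma}

\begin{lemma}[\cite{bd}]\label{lem:bd}
A scalar sequence $h$ of order $m$ satisfies $\|h\|_1\le2m\|\hat h\|_\infty$.
\end{lemma}

\begin{lemma}\label{lem:sg}
Let $\mathcal T$ be a strictly causal linear operator with $\mathcal{TZ}\subset\mathcal Z$. Suppose that $[\mathcal Ty]\le\kappa[y]$ on $\mathcal Z$, where $\kappa<1$ and $[y]\ge\|\Delta_1y\|_\infty$. If $y$ vanishes in the far past and $y=y_0+\mathcal Ty$ with $y_0\in\mathcal Z$ and $[y_0]<\infty$, then $\Delta_1y\to0$.
\end{lemma}
\begin{proof}
By strict causality, $y=\sum_i\mathcal T^iy_0$ pointwise. The series $\sum_i\Delta_1\mathcal T^iy_0$ converges uniformly and its terms lie in $\mathcal Z$.
\end{proof}

To apply Lemma~\ref{lem:sg}, extend a solution by zero to $k<-d_u$ and the delay by $d(0)$ to $k<0$. Then
\begin{equation}\label{loop}
x=x_0+Sg*(x\circ p),
\end{equation}
where $x_0\in\mathcal Z$ decays exponentially. If $\Delta_1x\to0$, then \eqref{sys} gives $(I-B-B_d)x(k)\to0$. Since $I-B-B_d=(I-B)(I-G(0))$,
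\begin{equation}\label{finish}
\Delta_1x\to0\ \text{ and }\ \rho(G(0))<1\quad\Longrightarrow\quad x\to0 .
\end{equation}

\section{Main results}

\subsection{A Scale-Separation-Based Inequality}

A rate bound controls the increments of the delayed signal at every time scale. Estimating the scales one at a time loses a factor equal to their number, which is unbounded. The next inequality loses only the order of the kernel.

\begin{lemma}\label{lem:main}
Let $N_\sigma$, $\sigma>0$, be norms on $\mathbb C^n$. Let $H$ be a sequence of complex row vectors of order $m$, and let $w$ be a bounded sequence in $\mathbb C^n$. Suppose that
\[
|\hat H(\omega)v|\le C_1\max\Big\{\frac1{|\omega|},\frac1\sigma\Big\}N_\sigma(v),\qquad N_\sigma(\Delta_lw(k))\le C_2\max\{1,l\sigma\}
\]
for all $\sigma>0$, $0<|\omega|\le\pi$, $v\in\mathbb C^n$, $l\ge1$ and $k\in\mathbb Z$. Then
\begin{equation}\label{ineq}
\Big|\sum_{j\ge0}H(j)\,\Delta_1w(k-j)\Big|\le180\,m\,C_1C_2\qquad\text{for all }k.
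\end{equation}
\end{lemma}

\begin{proof}
\emph{Separation into scales.} Let $X\subset\ell^2(\{0,1,\dots\})$ be the $m$-dimensional complex solution space of the recurrence, with a real orthonormal basis $o_1,\dots,o_m$. The shift $(TY)(j)=Y(j+1)$ is a contraction on $X$ with $\rho(T)<1$. Hence $\nabla=I-T$ is invertible and $\operatorname{Re}\langle\nabla Y,Y\rangle\ge0$. Define
\[
R=\sigma(\sigma I+\nabla)^{-1},\qquad Q=I-R=\nabla(\sigma I+\nabla)^{-1}.
\]
Then $\operatorname{Re}\langle RY,QY\rangle\ge0$, so $R$ and $Q$ are contractions and $\operatorname{Re}\langle QY,Y\rangle\ge\|QY\|_2^2$. Also $\sigma\partial_\sigma R=RQ$, and $R$ runs from $0$ to $I$ as $\sigma$ runs from $0$ to $\infty$. Thus $\sigma\partial_\sigma\|RY\|_2^2\ge2\|RQY\|_2^2$. Together with $\int_0^1t^3(1-t)^2dt=1/60$, these facts give
\begin{equation}\label{sq}
\int_0^\infty\|RQY\|_2^2\frac{d\sigma}\sigma\le\frac12\|Y\|_2^2,\qquad 60\int_0^\infty R^4Q^3\frac{d\sigma}\sigma=I .
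\end{equation}

\emph{Representation of $H$.} Let $q_\sigma(\omega)=(1-e^{\ii\omega})/(\sigma+1-e^{\ii\omega})$. Since $|q_\sigma(\omega)|\le\min\{1,|\omega|/\sigma\}$,
\begin{equation}\label{symb}
|q_\sigma(\omega)\hat H(\omega)v|\le C_1N_\sigma(v)/\sigma .
\end{equation}
Expanding $Q$ in powers of $T$ gives, for $a,b\ge0$,
\[
(QH)(a+b)=\int_{-\pi}^{\pi}q_\sigma(\omega)\hat H(\omega)e^{\ii\omega a}e^{\ii\omega b}\frac{d\omega}{2\pi}.
\]
Each entry of the left side belongs to $X$ as a function of $a$ and as a function of $b$. Projecting onto $X$ in both variables therefore leaves it unchanged, and replaces each exponential by $\kappa_\omega=\sum_i\hat o_i(-\omega)o_i$. Now apply $R^2Q$, which is a power series in $T$, in both variables. The left side becomes $(R^4Q^3H)(a+b)$. With $\psi=R^2Q\kappa_\omega$ and $c_{\sigma,\omega}(j)=\psi(\lfloor j/2\rfloor)\psi(\lceil j/2\rceil)$, \eqref{sq} yields
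\begin{equation}\label{rep}
H(j)=60\int_0^\infty\!\!\int_{-\pi}^\pi q_\sigma(\omega)\hat H(\omega)\,c_{\sigma,\omega}(j)\frac{d\omega}{2\pi}\frac{d\sigma}\sigma .
\end{equation}
Put $\eta=\|RQ\kappa_\omega\|_2$ and $c=c_{\sigma,\omega}$. Since $\nabla R=\sigma Q$, we have $\|\psi\|_2\le\eta$ and $\|\nabla\psi\|_2\le\sigma\eta$. By the Cauchy--Schwarz inequality,
\[
\|c\|_1\le2\eta^2,\qquad |c(0)|\le\sum_{j\ge0}|c(j+1)-c(j)|\le2\sigma\eta^2 .
\]
Parseval's identity and \eqref{sq} give
\begin{equation}\label{eta}
\int_0^\infty\!\!\int_{-\pi}^\pi\eta^2\frac{d\omega}{2\pi}\frac{d\sigma}\sigma=\sum_{i=1}^m\int_0^\infty\|RQo_i\|_2^2\frac{d\sigma}\sigma\le\frac m2 .
\end{equation}

\emph{One scale.} Let $\tau=\lceil1/\sigma\rceil$ and split $w=(I-A_\tau)w+A_\tau w$. In the norm $N_\sigma$, the first part is bounded by $C_2$, and $\Delta_1A_\tau w=\Delta_\tau w/\tau$ is bounded by $C_2\sigma$. Summation by parts on the first part gives
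\[
N_\sigma\Big(\sum_{j\ge0}c(j)\Delta_1w(k-j)\Big)\le4C_2\sigma\eta^2+2C_2\sigma\eta^2 .
\]
Insert \eqref{rep} into the left side of \eqref{ineq}. Fubini's theorem applies by \eqref{eta}. Then \eqref{symb} and \eqref{eta} give the bound $60\cdot6\,C_1C_2\cdot m/2$.
\end{proof}

\begin{remark}
The first relation in \eqref{sq} is a case of the quadratic estimates for accretive operators \cite{mc}. Reading $H$ from two diagonals of its Hankel matrix is the idea behind Lemma~\ref{lem:bd}.
\end{remark}

\subsection{Two-Sided Stability Criterion}

A varying delay can move a signal from frequency $\omega$ to frequency $\omega'$. The price in amplitude turns out to be of order
\[
\chi(\omega,\omega')=\min\Big\{1,\ D|\omega|,\ \frac{\mu|\omega|}{|\omega'|}\Big\}\quad(\omega'\ne\omega),\qquad \chi(\omega,\omega)=1 .
\]
Define
\begin{equation}\label{index}
\Lambda_{\mu,D}=\sup\Big[\rho\big(G(\omega_m)\cdots G(\omega_1)\big)\prod_{t=1}^m\chi(\omega_{t-1},\omega_t)\Big]^{1/m},
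\end{equation}
where the supremum is over all $m\ge1$ and all \emph{cycles} of frequencies with $0<|\omega_t|\le\pi$ and $\omega_0=\omega_m$. The index $\Lambda_\mu=\sup_D\Lambda_{\mu,D}$ is obtained by deleting $D|\omega|$ from $\chi$.

\begin{theorem}\label{th:gen}
Let $\rho(B)<1$ and $\mu,D\ge1$.
\begin{enumerate}
\item[(a)] If $5000(n+1)\Lambda_{\mu,D}<1$, then $(B,B_d)$ is $(\mu,D)$-stable.
\item[(b)] If $\Lambda_{\mu,D}>8$, then for every sufficiently large $d_l$ some delay satisfying \eqref{del} produces an unbounded solution.
\end{enumerate}
Hence $\Lambda_{\mu,D}/8\le1/\gamma_{\mu,D}\le5000(n+1)\Lambda_{\mu,D}$, and the same holds for $\Lambda_\mu$ and $\gamma_\mu$.
\end{theorem}

\begin{proof}
\emph{(a) Step 1: a norm for each scale.} Choose $\Lambda_{\mu,D}<\theta_1<\theta<1/(5000(n+1))$. Cycles of length one and continuity give $\rho(G(\omega))\le\Lambda_{\mu,D}$ on $[-\pi,\pi]$. By compactness, $\theta_1^{-q}G(\omega)^q$ is bounded uniformly in $\omega$ and $q$.

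Let $\xi(\omega)=\max\{|\omega|,1/D\}$. To a word $(\omega_1,q_1),\dots,(\omega_m,q_m)$ with $0<|\omega_t|\le\pi$ and $q_t\ge1$, attach the matrix
\[
P_\theta=\theta^{-\sum q_t}G(\omega_m)^{q_m}\cdots G(\omega_1)^{q_1}\prod_{t=1}^m\min\{1,D|\omega_t|\}\prod_{t=2}^m\min\Big\{1,\frac{\mu\xi(\omega_{t-1})}{|\omega_t|}\Big\}.
\]
Each factor in the last product lies in $[1/(\pi D),1]$, and
\[
\min\{1,D|\omega|\}\min\{1,\mu\xi(\omega)/|\omega'|\}\le\chi(\omega,\omega').
\]
So for fixed $m$ the matrices $P_{\theta_1}/(\pi D)$ satisfy the hypothesis of Lemma~\ref{lem:bw}. Cutting long words into blocks of length $m$ shows that $\sup\|P_{\theta_1}\|$ has exponential growth rate at most $(\pi D)^{1/m}$ in the word length. Since $m$ is arbitrary and $\theta>\theta_1$, the set of all $P_\theta$ is bounded. For $\xi>0$, define the norm
\[
|v|_\xi=\max\Big\{\|v\|,\ \sup_{\text{words}}\min\Big\{1,\frac{\mu\xi}{|\omega_1|}\Big\}\|P_\theta v\|\Big\}.
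\]
It satisfies
\begin{equation}\label{n1}
|v|_{\xi'}\le\max\{1,\xi'/\xi\}\,|v|_\xi .
\end{equation}
Placing the letter $(\omega,q)$ at the start of each word gives
\[
\min\{1,\mu\xi/|\omega|\}\min\{1,D|\omega|\}\,|G(\omega)^qv|_{\xi(\omega)}\le\theta^q|v|_\xi .
\]
By \eqref{n1}, it follows for $1\le L\le D$ that
\begin{equation}\label{n2}
|G(\omega)^qv|_{1/L}\le\theta^q\max\Big\{1,\frac1{L|\omega|}\Big\}\max\Big\{1,\frac{|\omega|}{\mu\xi}\Big\}|v|_\xi .
\end{equation}

\emph{Step 2: contraction.} Fix $d_l$ and an admissible delay. For $y\in\mathcal Z$ put
\[
[y]=\sup_k\max_{1\le L\le D}|\Delta_Ly(k)|_{1/L},\qquad w=\mathcal Ey=y\circ p-S^{d_l}y .
\]
The four terms of $\Delta_lw(k)$ can be paired in two ways. One of them writes it as a difference of two increments of $y$, each over at most $\min\{D,(\mu+1)l\}$ steps. With $N_\sigma=|\cdot|_{\sigma/\mu}$, \eqref{n1} therefore gives $N_\sigma(\Delta_lw(k))\le4[y]\max\{1,l\sigma\}$.

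Fix $q\ge1$, $L\le D$ and a linear functional $u$ of norm one for $|\cdot|_{1/L}$. Let $r=L/(L+1)$ and $H=(I-rS)^{-1}ug^{*q}$, where $g^{*q}$ is the $q$-fold convolution. Then $H$ has order $nq+1$. From $|1-re^{-\ii\omega}|^2=(1-r)^2+4r\sin^2(\omega/2)$ we get
\[
|1-re^{-\ii\omega}|\ge\frac{\sqrt2}\pi\max\{1/L,|\omega|\}.
\]
By \eqref{n2}, Lemma~\ref{lem:main} applies with $C_1=\pi\theta^q/\sqrt2$ and $C_2=4[y]$. Moreover,
\[
u\,\Delta_L(g^{*q}*w)=LA_L(I-rS)(H*\Delta_1w),
\]
and the kernel of $LA_L(I-rS)$ has $\ell^1$ norm $3r<3$. Hence
\begin{equation}\label{gq}
[g^{*q}*\mathcal Ey]\le4800(nq+1)\theta^q[y].
\end{equation}

By Lemma~\ref{lem:bd}, $\sum_q\|g^{*q}\|_1<\infty$. Substitute $x\circ p=S^{d_l}x+\mathcal Ex$ in \eqref{loop} and invert the time-invariant part. This gives $x=\tilde x_0+\mathcal Tx$ with $\tilde x_0\in\mathcal Z$ and
\[
\mathcal Ty=\sum_{q\ge1}S^{1+(q-1)(d_l+1)}g^{*q}*\mathcal Ey .
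\]
By \eqref{gq}, $\mathcal T$ contracts $[\cdot]$ with factor at most $4800(n+1)\theta/(1-\theta)^2<1$. Lemma~\ref{lem:sg} and \eqref{finish} give $x\to0$.

\emph{(b) Step 1: moving one frequency to another.} For $\omega\ne\omega'$, put $\Omega=\omega'-\omega$ and $\beta=\min\{D,1/|\omega|,\mu/|\omega'|\}$, so that $\beta|\omega|=\chi(\omega,\omega')$. Let $U$ and $\phi$ be independent and uniform on $[0,1)$ and $[0,2\pi)$. Define the random offset
\[
\delta(j)=\Big\lfloor U+\frac\beta2\big(1+\cos(\Omega j+\phi)\big)\Big\rfloor ,
\]
and call $e^{-\ii\phi}$ its multiplier. Then $0\le\delta\le D$, and $|\delta(j+1)-\delta(j)|\le\mu$ because $\beta|\Omega|/2\le\mu$. For every sequence $y$,
\begin{equation}\label{mod}
\E\big[e^{-\ii\phi}y(j-\delta(j))\big]=e^{\ii\Omega j}(f*y)(j),\qquad f(l)=\E\big[e^{-\ii\phi}\mathbf 1_{\delta(0)=l}\big].
\end{equation}
For summable $y$, the transform of \eqref{mod} at $\omega'$ is $\hat f(\omega)\hat y(\omega)$.

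Let $Z$ be the piecewise linear interpolant of $l\mapsto e^{-\ii\omega l}$. Averaging over $U$ and integrating by parts in $\phi$ gives
\[
\hat f(\omega)=\frac\beta{4\pi}\int_0^{2\pi}\sin^2\phi\;Z'\Big(\frac\beta2(1+\cos\phi)\Big)d\phi .
\]
On $[0,\beta]$, the derivative $Z'(t)=(e^{-\ii\omega}-1)e^{-\ii\omega\lfloor t\rfloor}$ has modulus at least $2|\omega|/\pi$, and its argument stays in an arc of length one. Thus
\[
|\hat f(\omega)|\ge\frac{\cos(1/2)}{2\pi}\beta|\omega|\ge\frac18\chi(\omega,\omega').
\]
For $\omega'=\omega$, use the offset $\delta=0$ with multiplier one, so that $\hat f=1$.

\emph{Step 2: amplifying an impulse.} Choose a cycle whose value in \eqref{index} exceeds $8$. Let $a_t$ be the number $\hat f(\omega_{t-1})$ for the transition from $\omega_{t-1}$ to $\omega_t$. Then $\Pi=a_1\cdots a_mG(\omega_m)\cdots G(\omega_1)$ has $\rho(\Pi)>1$.

Repeat the cycle $\ell$ times, and put $N=m\ell$. Take independent offsets $\delta_2,\dots,\delta_N$ for the successive transitions, and let $\varsigma$ be the product of their multipliers. Define matrix sequences by
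\begin{equation}\label{gen}
z_1=g,\qquad z_t=g*\big(z_{t-1}(\cdot-\delta_t(\cdot))\big).
\end{equation}
By \eqref{mod}, the transform of $\bar z=\E[\varsigma z_N]$ at $\omega_m$ is $\Pi^\ell/a_1$. Fix $\lambda\in(\rho(B),1)$. For any offsets with values in $[0,D]$,
\begin{equation}\label{tail}
\textstyle\sum_j\lambda^{-j}\|z_t(j)\|\le C^t,
\end{equation}
where $C$ depends only on $B,B_d,D$ and $\lambda$. So, with $J=KN$ for a large fixed integer $K$, the matrix
\[
W_0=\frac1{2J}\sum_{j=0}^{J-1}e^{-\ii\omega_mj}\Delta_1\bar z(j)
\]
satisfies $2JW_0=(1-e^{-\ii\omega_m})\Pi^\ell/a_1+O(1)$ as $\ell\to\infty$. Since $\limsup_\ell|\operatorname{tr}\Pi^\ell|^{1/\ell}=\rho(\Pi)>1$, we can fix $\ell$ with $|\operatorname{tr}W_0|>n$. Note that $W_0$ involves $\delta_t(j)$ only for $0\le j<J$.

\emph{Step 3: closing the loop.} Let $P=d_l+1>J+2D+2$ and $d(k)=d_l+\delta(k)$. A \emph{stage} starts at a time $k_0$ with the vector $v=\Delta_1x(k_0-d_l)$ and makes the following independent choices.
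\begin{itemize}
\item A uniform sign $\varsigma_0$ sets $\delta(k_0)=0$ if $\varsigma_0=1$, and $\delta(k_0)=1$ otherwise.
\item The offsets of Step 2 set $\delta(k_0+(t-1)P+j)=\delta_t(j)$ for $2\le t\le N$ and $0\le j<J$. On both sides of these windows, $\delta$ descends to zero with unit slope. Elsewhere it is zero.
\item A uniform $j_*\in\{0,\dots,J-1\}$ fixes the start $k_0'=k_0+NP+j_*$ of the next stage, whose vector is $v'=\Delta_1x(k_0'-d_l)$.
\end{itemize}
Any succession of stages satisfies \eqref{del}.

Fix all choices except $\varsigma_0$. Half the difference of the two resulting solutions is
\[
\frac12\sum_{t\ge1}z_t\big(k-k_0-1-(t-1)P\big)v,
\]
where $z_t$ is given by \eqref{gen} with the actual offsets $\delta(k_0+(t-1)P+\cdot)$. In $v'$, the term $t=N$ contributes $\frac12\Delta_1z_N(j_*)v$. The terms $t>N$ vanish, and the terms $t<N$ are $O(\lambda^P)\|v\|$ by \eqref{tail}. Therefore
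\[
\E\big[\varsigma_0\varsigma e^{-\ii\omega_mj_*}v'\big]=Wv,\qquad W=W_0+O(\lambda^P),
\]
with the same matrix $W$ at every stage.

For large $d_l$ we have $|\operatorname{tr}W|>n$, so $\rho(W)>1$. Let $u$ be a left eigenvector for an eigenvalue of maximal modulus. Some outcome of the stage then satisfies $|uv'|\ge\rho(W)|uv|$. Start from data with $uv\ne0$ and select such an outcome at every stage. The resulting solution is unbounded.
\end{proof}

\begin{remark}
Cycles of length one give the frequency-sweeping quantity for constant delays \cite{chen}. Upper bounds on $\Lambda_\mu$ follow from a convex condition. Suppose that matrices $X(\xi)\succ0$ satisfy $X(\xi)\preceq X(\xi')\preceq(\xi'/\xi)^2X(\xi)$ for $\xi\le\xi'$, and
\[
G(\omega)^*X(|\omega|)G(\omega)\preceq\theta^2X(|\omega|/\mu),\qquad 0<|\omega|\le\pi .
\]
Chaining these inequalities around a cycle gives $\Lambda_\mu\le\theta$.
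\end{remark}

\subsection{Dimension-Free Criterion for Rank-One Coupling}

Let $B_d=bc^\top$ and $h(j)=c^\top B^jb$. Then $\Lambda_{\mu,D}=\|\hat h\|_\infty$, so the dependence on $\mu$ is hidden in the factor $O(n)$ of Theorem~\ref{th:gen}. It is revealed by second-order differences of the step response $s(k)=\sum_{j\le k}h(j)$. For $\mu\ge2$, define
\begin{equation}\label{M}
M_\mu=\sup_{\substack{\tau\ge1\\1\le L\le(\mu-1)\tau}}\frac1{2\tau}\sum_k\big|s(k)-s(k-\tau)-s(k-L)+s(k-\tau-L)\big| .
\end{equation}
The expression under the supremum equals $\frac12\|\Delta_LA_\tau h\|_1$. We shall use
\begin{equation}\label{Mfacts}
\|\hat h\|_\infty/\pi\le M_\mu\le\|h\|_1,\qquad \|(A_\tau-A_{\mu\tau})h\|_1\le2M_\mu .
\end{equation}
For the first inequality take $L=\tau=\lfloor\pi/|\omega|\rfloor$, for which the symbol of $\Delta_LA_\tau$ has modulus at least $2/\pi$ at $\omega$. The second is immediate. The third follows from $A_\tau-A_{\mu\tau}=\frac1\mu\sum_{j=1}^{\mu-1}\Delta_{j\tau}A_\tau$.

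\begin{theorem}\label{th:one}
Let $\rho(B)<1$, $B_d=bc^\top$ and $\mu\ge2$.
\begin{enumerate}
\item[(a)] If $210M_\mu<1$, then $(B,B_d)$ is $(\mu,D)$-stable for every $D$.
\item[(b)] If $M_\mu>2$, then for every $d_l$ there are a width $D$ and a delay satisfying \eqref{del} that produce an unbounded solution.
\end{enumerate}
Hence $M_\mu/2\le1/\gamma_\mu\le210M_\mu$.
\end{theorem}

\begin{proof}
\emph{(a)} Let $\vartheta=2^{1/4}$ and define $\alpha\in(0,1/4]$ by $\mu^\alpha=\vartheta$. For scalar $y\in\mathcal Z$, put $[y]=\sup_{L\ge1}L^{-\alpha}\|\Delta_Ly\|_\infty$, $w=y\circ p$ and $z=h*w$. Since $\|\Delta_lw\|_\infty\le((\mu+1)l)^\alpha[y]$, concavity gives
\[
\|(I-A_\tau)w\|_\infty\le(\mu\tau)^\alpha[y].
\]
Given $L$, choose $\tau=\mu^m$ with $16L\le\tau<16\mu L$. Then $\tau^\alpha\le2\vartheta L^\alpha$. Write $\bar A_i=A_{\mu^i}$. Telescoping gives
\[
(I-A_\tau)^2z=\sum_{i=0}^{m-1}\big((\bar A_i-\bar A_{i+1})h\big)*\big((2I-\bar A_i-\bar A_{i+1})w\big).
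\]
By \eqref{Mfacts},
\[
\|(I-A_\tau)^2z\|_\infty\le2M_\mu\frac{\vartheta(\vartheta+1)}{\vartheta-1}\tau^\alpha[y]\le65.5\,M_\mu L^\alpha[y].
\]
Next, $z=(I-A_\tau)^2z+(2I-A_\tau)A_\tau z$ and $\Delta_LA_\tau=\frac L\tau A_L\Delta_\tau$. Hence
\[
L^{-\alpha}\|\Delta_Lz\|_\infty\le131M_\mu[y]+3(L/\tau)^{1-\alpha}[z]\le131M_\mu[y]+\tfrac38[z].
\]
Since $z$ is bounded, $[z]$ is finite, and so $[z]\le210M_\mu[y]$.

Multiply \eqref{loop} by $c^\top$ and apply Lemma~\ref{lem:sg} to $y=c^\top x$. This gives $\Delta_1y\to0$. As the delay is bounded, $\Delta_1(y\circ p)\to0$, and so $\Delta_1x\to0$. Finally $\rho(G(0))=|\hat h(0)|\le\pi M_\mu<1$, and \eqref{finish} applies.

\emph{(b)} Choose $\tau$ and $L\le(\mu-1)\tau$ with $\|\Delta_LA_\tau h\|_1>4$. Choose a finitely supported real sequence $e$ with $|e|\le1$ and $\sum_ke(k)(\Delta_LA_\tau h)(k)>4$. Then $f(j)=\frac1{4\tau}\sum_{l=0}^{\tau-1}e(j+l)$ satisfies
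\[
|f|\le\frac14,\qquad|\Delta_1f|\le\frac{\mu-1}{2L},\qquad\lambda:=\sum_{j\ge0}\Delta_Lh(j)f(j)>1 .
\]
Fix $T\ge L$ with $f(j)=0$ for $j\ge T$, and put $y=c^\top x$.

A stage starts at a time $k_0$ with $p(k_0)=a$ and $a+L\le k_0-d_l$. Let $v=y(a+L)-y(a)$. For real $t$, let $\iota(t)=a+\min\{L,\max\{0,\lfloor t\rfloor\}\}$. If $U$ is uniform on $[-L,L]$, differentiation in $F$ shows that
\begin{equation}\label{dither}
\E\,y(\iota(U+F))=\text{const}+\frac{vF}{2L},\qquad0\le F\le L .
\end{equation}
Let $\varsigma$ be an independent uniform sign and $k_1=k_0+L+T$. Set
\[
p(k_1-j)=\iota\big(U+L/2+2L\varsigma f(j)\big),\qquad0\le j\le T .
\]
These positions move by at most $\mu-1$ per step. The first, $p(k_0+L)$, does not depend on $\varsigma$. It is reached from $a$ by steps $0$ or $1$ chosen independently of $\varsigma$.

Only samples recorded before $k_0$ are read. So \eqref{dither} gives $\E[\varsigma\,y(p(k_1-j))]=f(j)v$ for $0\le j\le L+T$. With $a'=k_1+1-L$ and $v'=y(a'+L)-y(a')$, variation of constants gives $\E[\varsigma v']=\lambda v$. Select an outcome with $|v'|\ge\lambda|v|$.

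After $k_1$, hold $p$ fixed for $d_l+1$ steps. Then advance it by $2$ per step, the last step possibly being $1$, until it reaches $a'$ at a time $k_0'$. A new stage can start at $k_0'$. Throughout, $d\ge d_l$ and the rate bound holds.

Since $a'-a\le d(k_0)+L+T$,
\[
d(k_0')\le\tfrac12\big(d(k_0)+L+T\big)+L+d_l+1 .
\]
So the delays at the starts of the stages are bounded. Within a stage the delay is at most $d(k_0)+L+T+d_l+1$, and so \eqref{del} holds for some $D$. Start with $k_0=0$, $a=-d_l-L$ and $v\ne0$. Every stage multiplies $|v|$ by at least $\lambda$, so the solution is unbounded.
\end{proof}

\begin{remark}
Identity \eqref{dither} is a form of linearization by dither \cite{zs}. The link between integrated second differences and convolution on H\"older classes goes back to Zygmund \cite{zyg}. Here the ratio of the two steps in \eqref{M} and the exponent $\alpha$ are both tied to $\mu$, which makes the constants independent of it.
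\end{remark}

\subsection{The Value of a Rate Bound}

\begin{theorem}\label{th:law}
There are absolute constants $c_0,C_0>0$ such that the following hold for Schur $B$ and integers $2\le\mu\le\nu$.
\begin{enumerate}
\item[(a)] If $B_d$ has rank one, then
\[
\gamma_\mu\le C_0\min\Big\{n,\frac{\log\nu}{\log\mu}\Big\}\gamma_\nu .
\]
For all $n,\mu,\nu$, some rank-one system with finite critical gains satisfies the reverse inequality with $c_0$ in place of $C_0$.
\item[(b)] For every $B_d$, $\gamma_\mu\le C_0n(\nu/\mu)\gamma_\nu$. For $n=2r\ge4$, some system with $B_d$ of rank $r$ and finite critical gains satisfies $\gamma_\mu\ge(c_0/n)(\nu/\mu)^{1-1/r}\gamma_\nu$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{(a)} By Theorem~\ref{th:one}, it suffices to compare $M_\nu$ with $M_\mu$. Lemma~\ref{lem:bd} and \eqref{Mfacts} give $M_\nu\le2\pi nM_\mu$. Next let $q=\lceil\log\nu/\log\mu\rceil$ and $L\le(\nu-1)\tau$. Then $L\le(\mu-1)\mu^q\tau$, so
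\[
\|\Delta_LA_\tau h\|_1\le\|\Delta_LA_{\mu^q\tau}h\|_1+2\sum_{i=0}^{q-1}\|(A_{\mu^i\tau}-A_{\mu^{i+1}\tau})h\|_1\le(2+4q)M_\mu .
\]
This proves the upper bound.

For the lower bound, let $m=\min\{n,\lfloor\log\nu/(7\log\mu)\rfloor\}$. If $m=0$, the claim follows from $\gamma_\mu\ge\gamma_\nu$. Otherwise put
\begin{equation}\label{hm}
h=\sum_{i=1}^m(-1)^ie_i,\qquad e_i(j)=\frac1{T_i}\Big(1-\frac1{T_i}\Big)^j,\qquad T_i=\mu^{6i-3}.
\end{equation}
This is realized by a diagonal Schur matrix of size $n$. The probability distribution $e_i$ has mass at most $2\mu^{-3}\le1/4$ outside $[\mu^{6i-6},\mu^{6i})$, and these intervals are disjoint. Hence
\begin{equation}\label{mass}
\textstyle\sum_{j<\mu^{6m}}|h(j)|\ge m/2 .
\end{equation}
Taking $\tau=1$ and $L=\nu-1\ge\mu^{6m}$ gives $M_\nu\ge m/4$.

To bound $M_\mu$, fix $L\le(\mu-1)\tau$ and split $\Delta_LA_\tau h$ into three groups of terms.
\begin{itemize}
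\item A term with $T_i\ge\mu\tau$ has $\ell^1$ norm at most $L\|\Delta_1e_i\|_1=2L/T_i$. These sum to at most $4$.
\item At most one term has $\tau<T_i<\mu\tau$, and its norm is at most $2$.
\item For $T_i\le\tau$, replacing $e_i$ by the unit impulse changes $A_\tau e_i$ by at most $2T_i/\tau$ in $\ell^1$. The alternating sum of these impulses has norm at most one. This group contributes at most $2(1+4)=10$.
\end{itemize}
Thus $M_\mu\le8$ and $M_\nu/M_\mu\ge m/32$.

\emph{(b)} From \eqref{index}, $\Lambda_\nu\le(\nu/\mu)\Lambda_\mu$, and Theorem~\ref{th:gen} gives the upper bound. For the lower bound, identify $\mathbb R^{2r}$ with $\mathbb C^r$, put $\Omega_i=\nu^{i-r}$, and consider the ring
\[
x_i(k+1)=(1-\varepsilon)e^{\ii\Omega_i}x_i(k)+2\varepsilon\operatorname{Re}x_{i-1}(k-d(k)),\qquad i=1,\dots,r,
\]
with indices modulo $r$. Let $F_i$ be the transform of $2\varepsilon(1-\varepsilon)^j\cos(\Omega_ij)$. As $\varepsilon\to0$, we have $F_i(\Omega_i)\to1$ and $\|F_i\|_\infty\to1$, while $F_i\to0$ uniformly away from $\pm\Omega_i$.

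The spectral radii in \eqref{index} do not change if $G(\omega)$ is replaced by $\operatorname{diag}\{F_i(\omega)\}$ times the cyclic permutation matrix. The cycle $(\Omega_1,\dots,\Omega_r)$ shows that $\Lambda_\mu>0$ for small $\varepsilon$ and that $\liminf\Lambda_\nu\ge1$. Repeating any cycle $r$ times preserves its value and makes the matrix product diagonal. Each diagonal entry splits cyclically into laps through $F_1,\dots,F_r$. Dropping the weights between laps gives
\begin{equation}\label{lap}
\Lambda_\mu^r\le\sup_{\omega_1,\dots,\omega_r}\prod_{i=1}^r|F_i(\omega_i)|\prod_{i=2}^r\min\Big\{1,\frac{\mu|\omega_{i-1}|}{|\omega_i|}\Big\}.
\end{equation}
The right side tends to $(\mu/\nu)^{r-1}$. Theorem~\ref{th:gen} completes the proof.
\end{proof}

\begin{remark}\label{rem:n}
The order $n$ in Theorem~\ref{th:gen}(a) is optimal. Take \eqref{hm} with $\mu=2$ and $m=n$, and let $\tilde h(j)=(-1)^jh(j)$. By \eqref{Mfacts}, the frequency response of $\tilde h$, and hence every $\Lambda_{\mu,D}$, is bounded by $8\pi$. On the other hand, \eqref{mass} gives
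\[
M_2(\tilde h)\ge\tfrac12\|\Delta_1\tilde h\|_1\ge\|h\|_1-\tfrac12\|\Delta_1h\|_1\ge n/3 .
\]
So $\gamma_\mu\le6/n$ for every $\mu\ge2$.
\end{remark}

\begin{remark}
The rate $\mu=1$ behaves differently. The read position then moves by $0$, $1$ or $2$, so $\|\Delta_1(y\circ p)\|_2\le\sqrt2\|\Delta_1y\|_2$. In rank one, Lemma~\ref{lem:sg} with $[y]=\|\Delta_1y\|_2$ and Theorem~\ref{th:gen}(b) give $\|\hat h\|_\infty/8\le1/\gamma_1\le\sqrt2\|\hat h\|_\infty$. For the system of Remark~\ref{rem:n}, the single step from $\mu=1$ to $\mu=2$ therefore costs a factor of order $n$.
\end{remark}

\section{Numerical examples}

Both examples are evaluated by hand. The rate bound is decisive in the first and has no effect on the critical gain in the second.

\begin{example}
For $0<\varepsilon\le1/2$ and $1\le\mu\le D$, let
\[
B=\begin{bmatrix}1-\varepsilon&0\\0&\varepsilon-1\end{bmatrix},\qquad B_d=\begin{bmatrix}0&1\\1&0\end{bmatrix}.
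\]
Then \eqref{lap} holds with $r=2$ and $F_{1,2}(\omega)=(1\mp(1-\varepsilon)e^{-\ii\omega})^{-1}$. Here $|F_i|\le1/\varepsilon$ and $|\omega F_1(\omega)|\le\pi/\sqrt2$, while $|F_2(\omega)|\le1$ for $|\omega|\le\pi/2$. These bounds and the cycle $(\varepsilon,\pi)$ give
\[
\frac{\min\{1,\mu\varepsilon\}}{\sqrt2\,\pi\varepsilon^2}\le\Lambda_{\mu,D}^2\le\frac{\sqrt2\min\{1,\mu\varepsilon\}}{\varepsilon^2}.
\]
By Theorem~\ref{th:gen}, $\gamma_{\mu,D}$ equals $\max\{\varepsilon,\sqrt{\varepsilon/\mu}\}$ up to absolute constants. Suppose now that $\mu\le1/\varepsilon\le D$. Any valid criterion that ignores the rate can certify all intervals of width $D$ only for gains $O(\varepsilon)$. It is therefore conservative by a factor of order at least $(\mu\varepsilon)^{-1/2}$, which is unbounded even for $n=2$.
\end{example}

\begin{example}
The second benchmark of \cite{src} is
\[
B=\begin{bmatrix}0.8&0\\0.05&0.9\end{bmatrix},\qquad B_d=\begin{bmatrix}-0.1&0\\-0.2&-0.1\end{bmatrix}.
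\]
With $\gamma B_d$ in place of $B_d$, this is a cascade of two scalar loops with $\ell^1$ gains $\gamma/2$ and $\gamma$. For $\gamma<1$ it is stable under every bounded delay. For $\gamma>1$ and a constant delay $d$, put $z=e^{\zeta/d}$ in the characteristic equation $z^d(z-0.9)=-0.1\gamma$. As $d\to\infty$ the equation tends to $e^\zeta=-\gamma$. By Hurwitz's theorem there is a root with $|z|>1$ for large $d$. Hence $\gamma_{\mu,D}=1$ for all $\mu$ and $D$.
\end{example}

\section{Conclusion}

For Schur $B$, the critical gain under a rate-bounded delay on intervals of given width is determined within a factor $O(n)$ by weighted cycles of frequency responses. For rank-one coupling, rates $\mu\ge2$ and unrestricted width, it is determined within an absolute constant by second-order differences of the step response. In that range of rates and widths, a tighter rate bound is worth at most a logarithmic factor in rank one, and can be worth a power of the rate ratio in higher rank. Reducing the constants, and obtaining matching conditions for a prescribed delay interval or for non-Schur $B$, remain open.

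\end{document}
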